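# Minimizing a Complementarity Penalty without Spurious Stationary Points Is CLS-Complete, with an Application to Linear Bilevel Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive proximal DC penalty method of Flocco et al. obtains feasible points of mathematical programs with complementarity constraints (MPCCs) under the assumption that every stationary point of the penalty function is a zero. We ask whether this assumption makes a stationary point easier to compute, and show that up to polynomial-time reductions it does not. Finding a zero of $x^\top y$ on a rational polytope in the nonnegative orthant is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ under this assumption, even if it holds for all penalties $\|x\circ y\|_p$, $1\le p\le\infty$, at once. The problem is thus as hard as finding a KKT point of an arbitrary quadratic program over a polytope. The same is true for quadratic functions on a box whose KKT points are all global minimizers with value zero. It is also true for finding a feasible point of a linear bilevel problem with coupling constraints whose $\ell_1$-norm penalty satisfies the assumption. All data are encoded in binary. The main step is a four-dimensional construction that uses a memory coordinate to remove the saddle points of the usual hardness proofs.

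*2020 Mathematics Subject Classification.* 90C26, 90C33, 90C60, 68Q17.

*Key words and phrases.* DC programming, Complementarity constraints, Penalty methods, Invexity, Continuous local search, Bilevel optimization.

## 1. Introduction

Complementarity constraints are often moved to the objective and then treated by a local method such as the difference-of-convex (DC) algorithm; see, e.g., Jara-Moroni et al. (2018) and Gabriel et al. (2025). For a convex and compact set $C\subseteq\mathbb R^n_{\ge0}\times\mathbb R^n_{\ge0}$, the MPCC

$$\min_{(x,y)\in C}\ f(x,y)\quad\text{s.t.}\quad x_iy_i=0,\quad i=1,\dots,n, \tag{1.1}$$

is replaced by

$$\min_{(x,y)\in C}\ f(x,y)+\gamma\,\theta_p(x,y),\qquad \theta_p(x,y)=\|x\circ y\|_p . \tag{1.2}$$

A local method may be trapped at a stationary point of $\theta_p$ with positive value, however large $\gamma$ is. We call such a point *spurious*. In the analysis of their successive proximal DC algorithm (SPDCA), Flocco et al. (2026, Assumption 2(iii)) assume that there are none, and they relate this to invexity (Hanson 1981).

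We study what this assumption is worth computationally. It rules out all non-global minimizers, saddle points, and local maximizers, and it reveals the optimal value. For a polytope $C$, one might therefore hope that a good choice of DC decompositions, proximal terms, and starting point gives a feasible point of (1.1) in polynomial time. We show that any such algorithm would find a KKT point of every quadratic program over a polytope in polynomial time.

### 1.1. Relation to Earlier Work

For the linear complementarity problem with matrix $A$ and right-hand side $q$, the function $x^\top y$ has no spurious stationary points for every $q$ if and only if $A$ is row sufficient (Cottle et al. 1989). For the subclass of sufficient matrices, interior-point methods are polynomial in the input size and the handicap of $A$; see Kojima et al. (1991), E.-Nagy and Végh (2026), and Ma et al. (2026). The P-matrix case belongs to the class CLS of Daskalakis and Papadimitriou (2011), but is not known to be complete for it.

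Fearnley et al. (2023) prove that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. The result closest to ours is by Fearnley et al. (2025), who show that finding a KKT point of a quadratic function on a box is CLS-complete. Later work considers polynomially bounded coefficients (Deligkas et al. 2026) and obtains completeness with two negative eigenvalues (arXiv:2612.28880). These papers restrict the data, whereas we restrict the stationary points. We are not aware of an earlier CLS-hardness proof in which all stationary points are global minimizers.

The usual constructions do not have this property. They embed the paths of a large graph as valleys in a sloping background (Hirsch et al. 1989; Vavasis 1993; Hubáček and Yogev 2020; Fearnley et al. 2023). Each path ends in its own local minimizer, and separated minimizers force saddle points between them. One can avoid this by promising that there is only one path, but that problem is not known to be CLS-hard; cf. Fearnley et al. (2020).

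### 1.2. Summary of Contributions

We prove the following results for rational data encoded in binary.

(i) Finding a zero of $\theta_1$ on a polytope without spurious stationary points is CLS-complete. Hardness persists if no $\theta_p$, $1\le p\le\infty$, has a spurious stationary point (Theorem 5.4).

(ii) Minimizing a quadratic function on a box is CLS-complete under the promise that all its KKT points are global minimizers with value zero (Theorem 5.4). This strengthens the theorem of Fearnley et al. (2025).

(iii) Finding a feasible point of a linear bilevel problem with coupling constraints is CLS-complete under the promise that the penalty problem of its KKT reformulation, with $p=1$, has a nonempty compact feasible set and no spurious stationary points (Theorem 6.1).

Section 2 collects definitions and known facts. Sections 3 and 4 contain the new ingredient, a function of four variables whose stationary points all lie below a level at which a solution can be read off. Section 5 converts it into a complementarity penalty, and Section 6 into a bilevel problem. Section 7 concludes.

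## 2. Preliminaries

### 2.1. Stationarity Conditions for Penalty Functions

All polytopes are nonempty and given by rational linear constraints. We write $\mathcal N_C$ for the normal cone, $\partial$ for the Clarke subdifferential, $\|\cdot\|$ for the Euclidean norm, and $a_+=\max\{a,0\}$. We identify $\theta_1$ with $x^\top y$.

**Definition 2.1.** *Let $\theta$ be nonnegative on $C$. A point $\zeta\in C$ is* stationary *if $0\in\partial\theta(\zeta)+\mathcal N_C(\zeta)$. It is* spurious *if, in addition, $\theta(\zeta)>0$.*

Flocco et al. (2026) write their assumption without the normal cone, but the cone is needed for the intended conclusion. On $C=\{(x,y):x+y=3,\ 0\le x\le2\}$, the gradient of $xy$ never vanishes. Yet $(2,1)$ is an infeasible local minimizer, which SPDCA with $f=0$ never leaves. Our instances satisfy the assumption with the normal cone, and hence also without it.

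Let $\pi_j=x_jy_j$. A spurious stationary point of $\theta_p$ is a stationary point on $C$ of $\sum_j d_j\pi_j$ for fixed weights $d$ that satisfy, at this point,

$$d\ge0,\qquad \sum_jd_j\pi_j>0,\qquad \pi_j>\pi_k\ \Rightarrow\ d_j\ge d_k. \tag{2.1}$$

Indeed, $d_j=1$ for $p=1$, and $d_j=\pi_j^{p-1}$ for $1<p<\infty$. For $p=\infty$, $d$ is a probability vector supported on the largest products.

For a quadratic function $q$, we call $\zeta\in C$ *$\eta$-stationary* if $\|\nabla q(\zeta)+\nu\|_\infty\le\eta$ for some $\nu\in\mathcal N_C(\zeta)$. The next fact is standard.

**Lemma 2.2.** *There is a polynomial $\chi$ with the following property. If $q$ and the polytope $C$ have encoding length $L$ and $\eta\le2^{-\chi(L)}$, then every $\eta$-stationary point $\bar\zeta$ lies within $2^{\chi(L)}\eta$ of a stationary point. From a rational $\bar\zeta$, a stationary point can be computed in polynomial time.*

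*Proof.* Let $C=\{\zeta:A\zeta\le b\}$ and let $I$ be the active set at $\bar\zeta$. Minimizing $\|\nabla q(\zeta)+A_I^\top\nu\|_\infty$ subject to $\zeta\in C$, $A_I\zeta=b_I$, and $\nu\ge0$ is a linear program. Its value is at most $\eta$ and has encoding length polynomial in $L$, so it is zero. Its solutions are stationary points, and the distance estimate is the sensitivity bound for linear systems; see Schrijver (1986, Chapter 10). □

### 2.2. The Class CLS

We call a problem with a promise *CLS-complete* if it reduces to a problem in CLS, and every problem in CLS reduces to it by a polynomial-time map whose instances *always* satisfy the promise.

Computing an $\eta$-stationary point of a quadratic function on a polytope, with $\eta$ in binary, is in CLS (Fearnley et al. 2023). By Lemma 2.2, so is computing an exact stationary point. Without spurious stationary points, this point is a zero. Hence only hardness remains to be shown in our theorems.

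We reduce from the following problem.

**Definition 2.3.** *An instance of* INCREASING-LINES *is a directed graph on the vertices $0,4,8,\dots,N-4$, where $N\ge8$ is a power of two. Every arc $(a,b)$ satisfies $a<b$. Every vertex has at most one incoming and one outgoing arc, and these are computed by given Boolean circuits. Vertex $0$ has an outgoing arc. A* source *is a vertex $s\neq0$ with only an outgoing arc, and a* sink *is a vertex with only an incoming arc. The task is to find a source or a sink.*

**Theorem 2.4** (Fearnley et al. (2023) and Göös et al. (2024))**.** INCREASING-LINES *is CLS-hard.*

The cited papers prove this for END-OF-POTENTIAL-LINE (Fearnley et al. 2020). There, one is given paths on $\{0,\dots,2^k-1\}$ and a nonnegative integer potential $V$ with $V(0)=0$. One seeks an end of a path other than the known start $0$, or an arc along which $V$ does not increase. To obtain our form, delete the latter arcs, relabel each vertex $a$ as $4(2^kV(a)+a)$, and leave unused labels isolated. Every source or sink is then an end of an original path or is incident to a deleted arc. If vertex $0$ is left without an outgoing arc, the original instance is already solved.

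## 3. The Construction

Fix an instance of INCREASING-LINES, and set

$$X=[0,N]^4,\qquad M=10^4N,\qquad \tau=\frac1{100M}.$$

We write $w=(z,m)\in X$, with *position* $z\in\mathbb R^3$ and *memory* $m\in\mathbb R$. Let $\ell(z)=z_1+z_2+z_3$ and $\mathbf 1=(1,1,1)$.

For vertices $a<b$, the route $\Gamma(a,b)$ consists of the three *segments*

$$(a,a,a)\to(b,a,a)\to(b,b,a)\to(b,b,b).$$

Let $\Gamma$ be the union of the routes of all arcs. For a source $s$, we call $\Gamma(0,s)$ the *bridge* of $s$, and we put $I_s=[s-1,s+1]$. An *edge* is a unit lattice edge, oriented in the increasing direction.

**Lemma 3.1.** *Let $c\in\mathbb Z^3$.*

(i) *At most one edge of the union of $\Gamma$ and all bridges enters $c$.*

(ii) *At most one edge of $\Gamma$ leaves $c$.*

(iii) *Let $c\in\Gamma$. If no edge of $\Gamma$ enters $c$, then $c=0$ or $c=s\mathbf 1$ for a source $s$, and in the latter case $\Gamma(0,s)$ is the only bridge through $c$. No edge of $\Gamma$ leaves $c$ if and only if $c=t\mathbf 1$ for a sink $t$.*

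*Proof.* If $\Gamma(a,b)$ enters $c$ in direction 1, then $c_1>c_2=c_3$. In direction 2 we have $c_2>c_3$, and in direction 3 we have $c_1=c_2$. Hence direction 1 excludes the others. In directions 2 and 3 we have $b=c_1$. This determines the route, since each vertex is the head of at most one arc or bridge. This proves (i).

If $\Gamma(a,b)$ leaves $c$ in direction 3, then $c_1=c_2>c_3$, which excludes the other directions. In directions 1 and 2 we have $a=c_3$, which determines the arc. This proves (ii). Part (iii) holds because a route meets the diagonal only at its endpoints. □

We define $F:X\to\mathbb R$ as the minimum of the following continuously differentiable functions, called *pieces*.

| Type | Piece | One piece for each |
|---|---|---|
| H | $20N+\ell(z)+(m-z_1)^2/(20N)$ | (a single piece $H$) |
| L | $6N-\ell(z)+M\operatorname{dist}(z,\Sigma)^2$ | segment $\Sigma$ of $\Gamma$ |
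| T | $2M\operatorname{dist}(z,\Sigma)^2$ | set $\Sigma=\{t\mathbf 1\}$ with $t$ a sink |
| B | $M\operatorname{dist}(w,\Sigma\times I_s)^2$ | source $s$ and segment $\Sigma$ of $\Gamma(0,s)$ |
| D | $2M\operatorname{dist}(w,\Sigma\times I_s)^2$ | source $s$ and segment $\Sigma$ of $\Gamma$ |

Types H, L, and T form the familiar landscape. The background H descends to the origin, and the valleys L descend along the paths into the pits T. By themselves, they would create a saddle point just below every source.

The last term of $H$ draws the memory towards the position, so at such a saddle point the memory comes to hold the source. The bridge B of this source then appears and removes the saddle point. Type D joins the bridge to the pits through deep copies of the valleys. Types B and D can be made as deep as the pits because the memory contains a solution wherever they are small.

**Lemma 3.2.** *If $F(w)\le4$, then the multiple of $4$ nearest to $z_1$ is a sink, or the multiple of $4$ nearest to $m$ is a source.*

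*Proof.* Pieces of types H and L are at least $3N$. Hence a piece of type T, B, or D is at most $4$, and its distance term is at most $2/\sqrt M<1$. □

## 4. Stationarity Analysis

A piece $P$ is *active* at $w$ if $P(w)\le F(w)+\tau$. We call $w\in X$ *almost stationary* if there are convex weights $\alpha_P$ on the active pieces and $\nu\in\mathcal N_X(w)$ with

$$\Big\|\sum_P\alpha_P\nabla P(w)+\nu\Big\|_\infty\le\tau. \tag{4.1}$$

Fix such a point. Let $c$ be a lattice point nearest to $z$, and let $r=z-c$.

For $P\ne H$, let $M_P\in\{M,2M\}$ be the coefficient of its squared distance. Let $e_P\in\mathbb R^4$ be $w$ minus its projection onto the corresponding set, with fourth component zero for types L and T. The distance terms contribute

$$R=\sum_{P\ne H}2\alpha_PM_Pe_P$$

to (4.1). The remaining terms form a convex combination of $0$, $-(1,1,1,0)$, and $\nabla H(w)$. On $X$ we have

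$$\partial_{z_1}H\in[0.9,1.1],\qquad \partial_{z_2}H=\partial_{z_3}H=1,\qquad |\partial_mH|\le0.1 .$$

**Lemma 4.1.** *The active pieces $P\neq H$ have the following properties.*

(i) *$P(w)\le24N$, $\|e_P\|<1/20$, the set $\Sigma$ of $P$ contains $c$, and $(e_P)_k\in\{0,r_k\}$ for $k\le3$.*

(ii) *All active pieces of types B and D have the same source $s$ and the same component $\mu=(e_P)_4$.*

(iii) *$M\sum_P\alpha_P\|e_P\|\le2$. In particular, the pieces with $M_P\|e_P\|^2\ge1$ have total weight at most $0.01$.*

*Proof.* We have $P(w)\le H(w)+\tau\le24N$, so $\|e_P\|^2\le24N/M<1/400$. The rest of (i) follows because $\Sigma$ is a product of intervals with integer endpoints. Part (ii) holds because the intervals $I_s$ are at least $2$ apart.

By (i) and (ii), there is no cancellation in any component of $R$. If $R_k\ne0$, then $w_k$ is not an integer, so $\nu_k=0$. Therefore (4.1) gives

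$$2M\sum_P\alpha_P\|e_P\|\le\|R\|_1\le3.2+4\tau\le4 .$$

Finally, $M_P\|e_P\|^2\ge1$ implies $M\|e_P\|\ge\sqrt{M/2}\ge200$. □

**Theorem 4.2.** *Every almost stationary point satisfies $F(w)<1$.*

*Proof.* Suppose that $F(w)\ge1$. By Lemma 4.1(iii), the pieces of types T, B, and D have total weight at most $0.01$. We will use twice that $|r_i|\ge1/(8M)$ implies $Mr_i^2>\tau$.

*Case 1: $H$ is active.* Then $F(w)\ge20N-\tau$. Every L piece therefore has $M\|e_P\|^2\ge1$ as well, and so $\alpha_H\ge0.99$. No piece $P$ of type T or D is active, because some L piece would then have value at most $6N+P(w)/2\le18N$. Also $z\ne0$, because at $z=0$ some L piece equals $6N$.

Let $k\le3$. If $z_k=0$, then $r_k=0$. If $z_k>0$, then $\nu_k\ge0$, and (4.1) gives $R_k\le\tau-0.99\cdot0.9+0.01\le-1/2$. In that case $r_k\le-1/(8M)$. It follows that $r\le0$, that $c\ne0$, and that some piece other than $H$ is active.

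By Lemma 3.1, exactly one edge of $\Gamma$ or a bridge enters $c$. Let $i$ be its direction. Then $z_i>0$, so $R_i\ne0$, and some active piece $P$ of type L or B has $(e_P)_i\ne0$. The segment of $P$ cannot contain the entering edge, since that would give $(e_P)_i=0$. Hence it starts at $c$, and its squared distance from $z$ is $\|r\|^2$.

A segment containing the entering edge has squared distance $\|r\|^2-r_i^2$. As $P$ is active, no piece of the same type, and with the same source in the case of type B, uses such a segment. A bridge enters each of its lattice points other than $0$. Thus $P$ has type L, and $c=s\mathbf 1$ for a source $s$ by Lemma 3.1(iii).

If $m\in I_s$, then the B piece for the last segment of $\Gamma(0,s)$ has value at most $M\|r\|^2\le P(w)-3N$. This is impossible because $P$ is active. Hence $|m-s|>1$. Since $|z_1-s|\le1/2$, the term $\alpha_H\partial_mH$ has the sign of $m-s$ and absolute value at least $0.99/(20N)>\tau$. Every active B piece belongs to $s$ by Lemma 3.1(iii), so its fourth component has the same sign. The component $\nu_4$ is zero or has this sign too. This contradicts (4.1).

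*Case 2: $H$ is not active.* The L pieces now have total weight at least $0.99$. By Lemma 4.1(iii), some active L piece has a segment $\Sigma_0$ with $\operatorname{dist}(z,\Sigma_0)\le3/M$. Consequently, $F(w)\ge3N-\tau$, and all active pieces have value at most $7N$.

We first show that types B and D are negligible. Suppose one of them is active, with $s$ and $\mu$ as in Lemma 4.1(ii). The D piece for $\Sigma_0$ and $s$ gives

$$3N-\tau\le F(w)\le 18/M+2M\mu^2 ,$$

so $M\mu^2\ge N$. Every active piece of type B or D therefore satisfies $\|e_P\|\le\sqrt{7N/M}\le3|\mu|$. Only these pieces contribute to the fourth component of (4.1), and $\nu_4=0$. Hence $|R_4|\le\tau$, and together they contribute at most $3\tau$ in absolute value to each other component.

For $k\le3$ we have $z_k<N$, so $\nu_k\le0$. By (4.1), the pieces of types L and T contribute at least $0.99-4\tau\ge1/2$ to $R_k$. Thus $r_k\ge1/(8M)$ for $k=1,2,3$.

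If $c=t\mathbf 1$ for a sink $t$, then $\Sigma_0$ ends at $c$. So $\|r\|=\operatorname{dist}(z,\Sigma_0)\le3/M$, and the T piece gives $F(w)\le18/M<1$, a contradiction.

Otherwise no T piece is active, and exactly one edge of $\Gamma$ leaves $c$. Let $i$ be its direction. Some active L piece $P$ has $(e_P)_i\ne0$. Its segment does not contain the leaving edge, so it ends at $c$ and has squared distance $\|r\|^2$ from $z$. The L piece containing the leaving edge is smaller than $P(w)$ by $Mr_i^2>\tau$. This contradicts the activity of $P$. □

## 5. The Penalty Problem for MPCCs

We now evaluate $F$ by a network of gates $a\mapsto a_+$ and represent each gate by a complementarity pair. The idea that KKT multipliers perform backpropagation through such gates is due to Fearnley et al. (2025). As in their work, the slope of a gate near its kink cannot be controlled, and the network has to tolerate this.

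### 5.1. A Network with Reliable Gradients

A *network* has gates $x_j=(a_j)_+$ for $j=1,\dots,J$, where $a_j$ is a rational affine function of $w,x_1,\dots,x_{j-1}$. Its output $\Phi$ is a rational affine function of $(w,x)$. We write $a_j[w]$ and $\Phi[w]$ for the values under exact evaluation.

For $\sigma\in[0,1]^J$, the *formal gradient* $D^\sigma$ with respect to $w$ is defined by linearity and the rule $D^\sigma x_j=\sigma_jD^\sigma a_j$. We call $\sigma$ *$\rho$-admissible at $w$* if $\sigma_j=1$ whenever $a_j[w]>\rho$, and $\sigma_j=0$ whenever $a_j[w]<-\rho$.

**Lemma 5.1.** *One can construct in polynomial time a network and a rational $\rho\in(0,1/8)$ such that, for all $w\in X$:*

(i) *$F(w)\le\Phi[w]\le F(w)+\tau/4$.*

(ii) *For every $\sigma$ that is $\rho$-admissible at $w$, the vector $D^\sigma\Phi$ is within $\ell_\infty$-distance $\tau/4$ of a convex combination of gradients of active pieces.*

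*Proof.* We use four building blocks. Throughout, $\sigma$ is $\rho$-admissible.

*Absolute values and minima.* The formal derivative of $|a|=2a_+-a$ is a number $\varsigma\in[-1,1]$, equal to the sign of $a$ if $|a|>\rho$. The formal gradient of $\min\{a,b\}=a-(a-b)_+$ is a convex combination of the formal gradients of those arguments that are within $\rho$ of the minimum.

*Boolean circuits.* The map $1-(\beta+\beta'-1)_+$ sends $[0,1]^2$ to $[0,1]$ and is NAND on bits. If the inputs of a circuit built from it are bits with zero formal gradient, then so are its outputs.

*Rounding.* For $a\in[0,N]$, put $b_0=a+\frac12$ and $b_j=|b_{j-1}-2^{1-j}N|$ for $j=1,\dots,1+\log_2N$. Let $\omega(a)$ be the last $b_j$ minus $\frac12$. Each argument of an absolute value is $\pm(a+\frac12)$ plus an integer, and the last $b_j$ lies in $[0,1]$. Hence $|\omega(a)|=\operatorname{dist}(a,\mathbb Z)$.

We call the rounding *reliable* if $|\omega(a)|\le3/8$. Then every such argument $h$ satisfies $|h|\ge1/8$, so $\omega$ is locally affine and its formal derivative is exact. Moreover, $(8h+\frac12)_+-(8h-\frac12)_+$ is the sign bit of $h$ and has zero formal gradient. Reversing the recursion, a Boolean circuit computes the integer nearest to $a$ from these bits.

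*Squares.* Following Yarotsky (2017), let

$$Q_0\equiv1,\qquad Q_k(a)=|a|-\tfrac14+\tfrac14Q_{k-1}(2|a|-1). \tag{5.1}$$

The function $a^2$ satisfies the same recursion, so $0\le Q_k(a)-a^2\le4^{-k}$ on $[-1,1]$. If the formal derivative of $Q_{k-1}$ at $2|a|-1$ is $2(2|a|-1)+e$, then that of $Q_k$ at $a$ is $2\varsigma|a|+\varsigma e/2$. Since $\bigl|\varsigma|a|-a\bigr|\le2\rho$, induction shows that it is within $8\rho+2^{1-k}$ of $2a$. We set $\rho=2^{-k}$ and use $Q(a)=N^2Q_k(a/N)$ on $[-N,N]$.

*Assembly.* We divide the pieces into eleven classes: H, T, and each of L, B, D with segment direction $i=1,2,3$. Within a class, a piece is determined by the coordinates that are constant on $\Sigma$, together with $s$ for types B and D. A Boolean circuit of polynomial size receives the roundings of just these coordinates of $z$ and, for types B and D, of $m/4$. It returns a bit $\beta$, which is $0$ if and only if a matching piece exists. For a segment it also returns, in binary, the endpoints $\mathrm{lo},\mathrm{hi}\in[0,N]$ in direction $i$.

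The module for type D and direction $i$ computes

$$30N\beta+2M\Big[\sum_{j\le3,\ j\ne i}Q(\omega(z_j))+Q((\mathrm{lo}-z_i)_+)+Q((z_i-\mathrm{hi})_+)+\sum_{\pm}Q\big((\pm4\omega(m/4)-1)_+\big)\Big].$$

The modules for B, L, and T are formed in the same way from their own distance terms and offsets. For H, we only replace the square by $Q$.

All terms are nonnegative, and $Q(a)\ge a^2$. Hence, if a module has value at most $25N$, then every rounding it uses is reliable and $\beta=0$, so the module has identified a piece. Conversely, if a piece has value at most $25N$, then these roundings are reliable and its module identifies it.

In both situations, every argument of $Q$ is $h$ or $h_+$, where $h$ is locally affine, has exact formal gradient, and satisfies $\|\nabla h\|_\infty\le1$. The slope $\sigma_j$ of the gate $h_+$ satisfies $|\sigma_jh_+-h_+|\le\rho$. So the module exceeds its piece by a nonnegative amount of order $MN^24^{-k}$, and its formal gradient is within $O(MN2^{-k})$ of the gradient of the piece. Choose $k=O(\log N)$ such that both errors and $10\rho$ are at most $\tau/4$.

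Let $\Phi$ be the minimum of the eleven modules. Since $F\le24N$, part (i) follows. The vector $D^\sigma\Phi$ is a convex combination of formal gradients of modules with value at most $\Phi[w]+10\rho\le F(w)+\tau/2$. Their pieces are active, which proves (ii). □

Let $W$ be an integer bound on the sum of the absolute values of all coefficients of the network, and let $K=(2+W)^{2J+2}$. Induction over the gates gives two estimates:

- If $|x_j-(a_j(w,x))_+|\le\eta$ for all $j$, then every $a_j(w,x)$ and $\Phi(w,x)$ is within $K\eta$ of its exact value.
- $\|D^\sigma\Phi-D^{\sigma'}\Phi\|_\infty\le K\|\sigma-\sigma'\|_\infty$ for all $\sigma,\sigma'\in[0,1]^J$.

Put $\kappa=\rho\tau/(6K)$.

**Lemma 5.2.** *Let $w\in X$ and $x,y\in\mathbb R^J_{\ge0}$ satisfy*

$$x_jy_j\le\kappa^2,\qquad|a_j(w,x)-x_j+y_j|\le\kappa,\qquad j=1,\dots,J. \tag{5.2}$$

*Then $|\Phi(w,x)-F(w)|\le\tau$. If, moreover, $0\in D^\sigma\Phi+\mathcal N_X(w)$ for some $\sigma\in[0,1]^J$ with $\sigma_j(x_j+y_j)=x_j$ for all $j$, then $F(w)<1$.*

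*Proof.* We have $x_j=(x_j-y_j)_++\min\{x_j,y_j\}$ and $\min\{x_j,y_j\}\le\kappa$. Hence $|x_j-(a_j(w,x))_+|\le2\kappa$. This gives the first claim, and also

$$|x_j-y_j-a_j[w]|\le3K\kappa\le\rho/2 .$$

If $a_j[w]>\rho$, then $x_j-y_j\ge\rho/2$ and $y_j\le\kappa$, so $1-\sigma_j\le2\kappa/\rho$. Likewise, $\sigma_j\le2\kappa/\rho$ if $a_j[w]<-\rho$. Thus $D^\sigma\Phi$ is within $2K\kappa/\rho=\tau/3$ of the formal gradient for a $\rho$-admissible vector. By Lemma 5.1(ii), $w$ is almost stationary, and Theorem 4.2 applies. □

### 5.2. Correspondence of Stationary Points

Put $a_0=\Phi-2$, and treat the index $0$ as coming after $J$. Successively for $j=1,\dots,J,0$, choose an integer $U_j$ of polynomial encoding length such that $U_j\ge2|a_j(w,x)|+2$ whenever $w\in X$ and all earlier $x_k$ lie in $[0,U_k]$. Define

$$\Omega=X\times\prod_{j=0}^J[0,U_j]^2,\qquad E_j=a_j(w,x)-x_j+y_j,\qquad\delta=\frac{\kappa^2}{KU_0}.$$

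We consider two problems.

- **The MPCC.** Let $C$ be the set of $(w,x,y)\in\Omega$ with $E_0=\dots=E_J=0$. For $j\ge1$, the variables $x_j$ and $y_j$ form a complementarity pair. We pair $x_0$ with a variable fixed at $\delta$, and each of $y_0,w_1,\dots,w_4$ with a variable fixed at $0$. Then $C$ is a polytope as in (1.1), and it is nonempty by exact evaluation of the network. The products that can be nonzero are $\pi_0=\delta x_0$ and $\pi_j=x_jy_j$ for $j\ge1$.

- **The box problem.** On $\Omega$, let $q=\sum_{j=0}^J(\pi_j+E_j^2)$.

**Proposition 5.3.** *No $\theta_p$, $1\le p\le\infty$, has a spurious stationary point on $C$, and $q$ has none on $\Omega$. If $\theta_p\le\delta$ at a point of $C$, or $q\le\delta$ at a point of $\Omega$, then $F(w)\le4$.*

*Proof.* For the second statement, note that (5.2) holds, $x_0\le1$, and $|E_0|\le\kappa$. Hence $\Phi(w,x)\le3+\kappa$, and Lemma 5.2 gives $F(w)\le4$.

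Now take a spurious stationary point of either problem. It is a stationary point on $\Omega$ of

$$\mathcal L=\sum_{j=0}^J(d_j\pi_j+\lambda_jE_j)$$

for fixed $d$ and $\lambda$. For the MPCC, $d$ satisfies (2.1) and $\lambda$ consists of Lagrange multipliers. For the box problem, $d_j=1$ and $\lambda_j=2E_j$. For $j\ge1$, put $g_j=\sum_k\lambda_k\,\partial a_k/\partial x_j$, where only indices $k$ after $j$ contribute. Then

$$\partial_{y_j}\mathcal L=d_jx_j+\lambda_j,\qquad \partial_{x_j}\mathcal L=d_jy_j+g_j-\lambda_j,\qquad \partial_{y_0}\mathcal L=\lambda_0,\qquad \partial_{x_0}\mathcal L=d_0\delta-\lambda_0 .$$

Each derivative is nonpositive if its variable is positive, and nonnegative if its variable is below its upper bound.

*Step 1: No pair $(x_j,y_j)$, $j\ge0$, equals $(0,U_j)$ or $(U_j,0)$.* For the MPCC, this follows from $E_j=0$. For the box problem, $\partial_{y_j}\mathcal L=2(a_j+U_j)>0$ at the first point, and $\partial_{y_j}\mathcal L\le2a_j-U_j<0$ at the second. Both signs are impossible.

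*Step 2: Backpropagation.* Let $j\ge1$. By Step 1, there are four cases.

- If $x_j>0=y_j$, then $\lambda_j=g_j$.
- If $y_j>0=x_j$, then $\lambda_j=0$.
- If $x_j=y_j=0$, then $\lambda_j\ge0$ and $g_j-\lambda_j\ge0$.
- If $x_j,y_j>0$, then $\lambda_j\le-d_jx_j$ and $g_j-\lambda_j\le-d_jy_j$. Both are equalities if $x_j,y_j<U_j$.

In every case,

$$\lambda_j=\sigma_jg_j\ \text{ for some }\sigma_j\in[0,1],\qquad d_j^2\pi_j\le g_j^2. \tag{5.3}$$

Backward induction gives $|\lambda_j|\le|g_j|\le K|\lambda_0|$.

*Step 3: The output multiplier is positive.* If $\lambda_0<0$, then $y_0=U_0$, so $x_0>0$ by Step 1. This gives $\lambda_0\ge d_0\delta\ge0$, a contradiction.

If $\lambda_0=0$, then all $g_j$ and $\lambda_j$ vanish, and $d_j\pi_j=0$ for $j\ge1$ by (5.3). Also $d_0\pi_0=0$, because $x_0>0$ implies $d_0\delta\le\lambda_0$. This contradicts (2.1) for the MPCC, and it gives $q=0$ for the box problem.

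Hence $\lambda_0>0$. Then $y_0=0$, so $x_0<U_0$ by Step 1, and therefore $\lambda_0\le d_0\delta$. In particular, $d_0>0$. Since $E_0\ge0$ in both problems, we obtain

$$\Phi(w,x)=2+x_0+E_0\ge2. \tag{5.4}$$

*Step 4: The gates are accurate.* Let $j\ge1$. If $\pi_j\le\pi_0$, then $\pi_j\le\delta U_0\le\kappa^2$. Otherwise $d_j\ge d_0$, and (5.3) gives $\pi_j\le K^2\delta^2\le\kappa^2$. For the box problem, we also have $|E_j|\le K\delta\le\kappa$. So (5.2) holds.

If $x_j$ or $y_j$ were equal to $U_j$, then (5.2) would force both to be at least $1$, contradicting $\pi_j\le\kappa^2$. By the four cases of Step 2, we may therefore take $\sigma_j=x_j/(x_j+y_j)$ in (5.3) whenever $x_j+y_j>0$.

*Step 5: Contradiction.* The definition of $D^\sigma$ gives

$$\sum_{k=0}^J\lambda_kD^\sigma a_k=\nabla_w\mathcal L+\sum_{j=1}^Jg_j\sigma_jD^\sigma a_j .$$

By (5.3), this reduces to $\nabla_w\mathcal L=\lambda_0D^\sigma\Phi$. As $\lambda_0>0$, stationarity in $w$ yields $0\in D^\sigma\Phi+\mathcal N_X(w)$. Lemma 5.2 now gives $\Phi(w,x)<1+\tau$, contradicting (5.4). □

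**Theorem 5.4.** *The following problems are CLS-complete.*

(i) *Given a polytope $C\subseteq\mathbb R^n_{\ge0}\times\mathbb R^n_{\ge0}$ on which $\theta_1$ has no spurious stationary point, find $(x,y)\in C$ with $x^\top y=0$.*

(ii) *Given a rational quadratic function whose KKT points on $[0,1]^n$ are all global minimizers with value zero, find one of them.*

*Problem (i) remains CLS-hard if the promise holds for all $\theta_p$, $1\le p\le\infty$, and only a point with $\theta_\infty\le\varepsilon$ is required, for any fixed $\varepsilon>0$.*

*Proof.* Membership was shown in Section 2.2. The set $C$ and the function $q$ are constructed in polynomial time, and $\Omega$ can be scaled to a unit cube. By Proposition 5.3, the promises hold. By the same proposition and Lemma 3.2, any point with value at most $\delta$ yields a source or a sink. Hardness thus follows from Theorem 2.4.

Finally, scaling $C$ by a factor $\Lambda>0$ multiplies every $\theta_p$ by $\Lambda^2$ and preserves stationarity. An integer $\Lambda$ with $\Lambda^2\delta\ge\varepsilon$ gives the last claim. □

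## 6. Reformulation as a Linear Bilevel Problem

Consider an optimistic linear bilevel problem with leader variables $\xi$. The follower solves $\min_t\{d^\top t:Dt\ge b(\xi)\}$, where $b$ is affine. Let $Y$ be the set of all $(\xi,t)$ that satisfy the linear constraints of both levels, and let $Z=\{\lambda\ge0:D^\top\lambda=d\}$. The $\ell_1$-norm penalty of the KKT reformulation, as used by Flocco et al. (2026, Section 7.1), is

$$\Theta(\xi,t,\lambda)=\lambda^\top(Dt-b(\xi))=d^\top t-\lambda^\top b(\xi)\qquad\text{on }Y\times Z. \tag{6.1}$$

The two factors now range over independent sets, so this case is more special than Theorem 5.4(i). We reach it through the DC decomposition $x^\top y=\|u\|^2-\|v\|^2$, with $u=(x+y)/2$ and $v=(x-y)/2$. The leader evaluates the first square and the follower the second.

**Theorem 6.1.** *Consider linear bilevel problems, with coupling constraints allowed, for which $Y\times Z$ is a polytope and $\Theta$ has no spurious stationary point. Finding a bilevel feasible point of such a problem is CLS-complete.*

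*Proof.* Zeros of $\Theta$ are bilevel feasible points together with optimal dual solutions, so membership follows as before. For hardness, take the polytope $C$ of Section 5.2 and scale it into $[0,\frac12]^{2n}$. Let $\delta'$ be the scaled threshold, so that every $\zeta=(x,y)\in C$ with $\theta_1(\zeta)\le\delta'$ yields a source or a sink.

By Lemma 2.2 and Proposition 5.3, we can compute $\eta>0$ of polynomial encoding length such that every $\eta$-stationary point satisfies $\theta_1\le\delta'/4$. Choose a polynomially bounded $k\ge1$ with $2^{1-k}\le\eta$ and $n4^{-k}\le\delta'/4$.

We first express the squares by linear programs, in the spirit of Ben-Tal and Nemirovski (2001). Induction in (5.1) shows that every $Q_j$ is $2$-Lipschitz on $\mathbb R$. Hence $t\mapsto t+\frac14Q_{j-1}(2t-1)$ is nondecreasing. Up to an additive constant, $Q_k(a)$ therefore equals

$$\min\Big\{\sum_{j=1}^k4^{1-j}t_j:\ t_1\ge|a|,\ \ t_{j+1}\ge|2t_j-1|\ \text{ for }j<k\Big\}. \tag{6.2}$$

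In particular, $Q_k$ is convex. Difference quotients with step $2^{-k}$ show that its subgradients at $a\in[-\frac12,\frac12]$ are within $2^{1-k}$ of $2a$.

Write the sum of $n$ copies of (6.2), with arguments $v_1,\dots,v_n$, as

$$\psi(\zeta)=\min_t\{d^\top t:Dt\ge b(v)\},$$

and define $\phi(\zeta)$ in the same way with $u$ in place of $v$. Then $|\phi-\psi-\theta_1|\le\delta'/4$ on $C$. Moreover, every element of $\partial\phi-\partial\psi$ is within $\ell_\infty$-distance $\eta$ of $\nabla\theta_1$.

The follower solves the linear program that defines $\psi$. The leader chooses $\xi=(\zeta,t')$ subject to

$$\zeta\in C,\qquad Dt'\ge b(u),\qquad d^\top t\ge d^\top t'-\delta'/2,\qquad t,t'\le 1+4^kn,$$

where the last bounds are componentwise. The set $Y$ is bounded. So is $Z$, because $Dt>0$ for a vector $t$ whose entries grow fast enough within each copy of (6.2). It is nonempty by linear programming duality.

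Optimal solutions of (6.2) have entries in $[0,1]$, and the last variable of a copy can be increased without violating any follower constraint. For each $\zeta\in C$, the least value of $d^\top t$ over $Y$ is therefore

$$G(\zeta)=\max\{\psi(\zeta),\ \phi(\zeta)-\delta'/2\}.$$

Now take a stationary point of $\Theta$. Since $\Theta$ is affine on each of the factors $Y$ and $Z$, each block of variables is optimal given the other. Thus $\lambda$ is dual optimal, and $\zeta\mapsto\lambda^\top b(v)$ is a supporting affine function of $\psi$. Furthermore, $d^\top t=G(\zeta)$, and $\zeta$ minimizes $G$ minus this affine function over $C$.

Suppose that $\Theta=G(\zeta)-\psi(\zeta)$ is positive. Then $G=\phi-\delta'/2$ near $\zeta$, so

$$0\in\partial\phi(\zeta)-\partial\psi(\zeta)+\mathcal N_C(\zeta).$$

Hence $\zeta$ is $\eta$-stationary for $\theta_1$, and $\theta_1(\zeta)\le\delta'/4$. But $\phi(\zeta)-\psi(\zeta)>\delta'/2$ gives $\theta_1(\zeta)>\delta'/4$. So $\Theta$ has no spurious stationary point.

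At a bilevel feasible point, we have $\psi(\zeta)=d^\top t\ge\phi(\zeta)-\delta'/2$. This gives $\theta_1(\zeta)\le\delta'$, and hence a source or a sink. □

## 7. Conclusion

The absence of spurious stationary points guarantees that stationary points of a complementarity penalty are feasible. It does not lower the worst-case complexity of finding one, even for linear bilevel problems. Unless every problem in CLS can be solved in polynomial time, no choice of norm, DC decomposition, penalty update, proximal term, or starting point turns SPDCA into a polynomial-time method under this assumption alone.

Our instances contain exponentially large and small coefficients, so we obtain no hardness result for polynomially bounded data. The promise also concerns a single feasible set. When it is required for all right-hand sides of a linear complementarity problem, it becomes row sufficiency, and our construction does not settle that case.

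## References

Ben-Tal, A. and A. Nemirovski (2001). "On polyhedral approximations of the second-order cone." In: *Mathematics of Operations Research* 26.2, pp. 193–205.

"The Computational Landscape of Constrained Cubic Regularization and Quadratic Programming" (2026). Preprint. arXiv:2612.28880.

Cottle, R. W., J.-S. Pang, and V. Venkateswaran (1989). "Sufficient matrices and the linear complementarity problem." In: *Linear Algebra and its Applications* 114/115, pp. 231–249.

Daskalakis, C. and C. Papadimitriou (2011). "Continuous local search." In: *Proceedings of SODA 2011*, pp. 790–804.

Deligkas, A., M. Fasoulakis, and S. D. Ioannidis (2026). *The Complexity of KKT Points of Quadratic Programs with Polynomially-Bounded Coefficients*. arXiv:2611.03945.

E.-Nagy, M. and L. A. Végh (2026). *Handicap reduction for linear complementarity problems*. arXiv:2605.10701.

Fearnley, J., P. W. Goldberg, A. Hollender, and R. Savani (2023). "The complexity of gradient descent: CLS = PPAD ∩ PLS." In: *Journal of the ACM* 70.1.

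– (2025). "The complexity of computing KKT solutions of quadratic programs." In: *Journal of the ACM* 72. Preliminary version in STOC 2024.

Fearnley, J., S. Gordon, R. Mehta, and R. Savani (2020). "Unique end of potential line." In: *Journal of Computer and System Sciences* 114, pp. 1–35.

Flocco, D. C., S. A. Gabriel, T. K. Boomsma, M. Schmidt, and M. A. Lejeune (2026). *A Successive Proximal DC Penalty Method with an Application to Mathematical Programs with Complementarity Constraints*. Optimization Online.

Gabriel, S. A., D. Flocco, T. K. Boomsma, M. Schmidt, and M. A. Lejeune (2025). "A heuristic for complementarity problems using difference of convex functions." In: *INFORMS Journal on Computing*.

Göös, M., A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao (2024). "Further collapses in TFNP." In: *SIAM Journal on Computing* 53.3, pp. 573–587.

Hanson, M. A. (1981). "On sufficiency of the Kuhn-Tucker conditions." In: *Journal of Mathematical Analysis and Applications* 80.2, pp. 545–550.

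Hirsch, M. D., C. H. Papadimitriou, and S. A. Vavasis (1989). "Exponential lower bounds for finding Brouwer fixed points." In: *Journal of Complexity* 5.4, pp. 379–416.

Hubáček, P. and E. Yogev (2020). "Hardness of continuous local search: query complexity and cryptographic lower bounds." In: *SIAM Journal on Computing* 49.6, pp. 1128–1172.

Jara-Moroni, F., J.-S. Pang, and A. Wächter (2018). "A study of the difference-of-convex approach for solving linear programs with complementarity constraints." In: *Mathematical Programming* 169.1, pp. 221–254.

Kojima, M., N. Megiddo, T. Noma, and A. Yoshise (1991). *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Springer.

Ma, H., L. A. Végh, and A. Vladu (2026). *Newton Steps are Faster for Linear Complementarity Problems*. arXiv:2611.07815.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

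Vavasis, S. A. (1993). "Black-box complexity of local minimization." In: *SIAM Journal on Optimization* 3.1, pp. 60–80.

Yarotsky, D. (2017). "Error bounds for approximations with deep ReLU networks." In: *Neural Networks* 94, pp. 103–114.
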